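# A Theory of How Relative Scale Limits Sequential Few-Shot Pretraining in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining helps fine-tuning when it leaves useful features in the network. Anguita et al. (2026) characterized this effect in diagonal linear networks and found little transfer when the pretraining task has few examples. We determine how far their pretraining step can be pushed when it is repeated over many tasks with a fixed number $n\ge1$ of examples each, renormalizing the hidden layer between tasks. The tasks are noiseless and Gaussian, and they share $s$ of $D$ features, where $s\to\infty$ and $D$ is polynomially larger than $s$.

When the absolute initialization scale is a small enough constant times $\sqrt s/D$, we derive the exact time-averaged learning curve. The share of squared hidden weight on relevant features is zero up to an explicit number of tasks $T_{\rm net}$. After $T>T_{\rm net}$ tasks, with $T/T_{\rm net}$ bounded, it equals
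$$\min\Big\{1,\ \frac{1-\frac12\sqrt{T_{\rm net}/T}}{1+\lambda}\Big\},$$
where $\lambda\in(-1,1)$ is the relative scale of the two layers. The best possible learner first locates a constant fraction of the features at $\frac{n+1}{n+2}T_{\rm net}$ tasks, so the network is nearly optimal. The curve has a phase transition at balanced initialization. For $\lambda<0$ it reaches one, after which lazy fine-tuning needs only $(1+\epsilon)s$ examples. For $\lambda>0$, an average share of at least $\lambda/(1+\lambda)$ stays on irrelevant features, however long pretraining runs.

## 1 Introduction

Networks are often trained on a succession of tasks before they reach their target task. The readout is replaced from task to task, so whatever transfers must be stored in the hidden weights. How much is stored depends on both the data and the initialization.

Anguita et al. (2026) analyzed one round of pretraining and fine-tuning (PT+FT) in diagonal linear networks. They identified the relative scale of the layers, $\lambda_{PT}$, as an important control on feature reuse. Most of their analysis assumes that the pretraining task has at least as many examples as dimensions. With few pretraining examples, they observe little reuse and little effect of $\lambda_{PT}$. They leave longer task sequences to future work.

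This raises two questions. How few examples per task can their pretraining step use, compared with the best possible learner? And how much can the relative scale matter in that limit? We answer both for Gaussian tasks with a common sparse support. We iterate their step with one addition: the hidden layer is returned to its initial norm after each task.

**Specific Contributions.**

- We derive the exact time-averaged learning curve for any fixed number $n$ of examples per task, including $n=1$, at absolute scales $\bar c\sqrt s/D$ with $\bar c\le1/\sqrt2$. No larger constant $\bar c$ improves the integrated curve (Theorem 4.1).
- We prove that a positive relative scale imposes a ceiling that further tasks cannot remove, at every absolute scale of order $\sqrt s/D$ or larger (Theorem 4.2).
- We show that the network's task threshold can be improved by exactly the factor $(n+2)/(n+1)$, even by a learner that stores all the data (Theorem 4.3).
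- We identify two critical relative scales, $-1/2$ and $0$, and show that the curve determines when lazy fine-tuning matches the sample size of an oracle that knows the features (Section 5).

## 2 Related Work

**Fine-Tuning in Diagonal Linear Networks.** The closed form for gradient flow on one task is due to Woodworth et al. (2020) and Azulay et al. (2021). Lippl & Lindsey (2024) applied it to PT+FT and used both pathway rebalancing and weight rescaling. Anguita et al. (2026) added general absolute and relative scales and a replica calculation of the error. Declèves et al. (2026) prove recovery guarantees for fine-tuning, taking the pretrained predictor as given. We study how features accumulate when no single task reveals them.

**Continual and Meta-Learning.** Saunshi et al. (2020) and Collins et al. (2022) prove that meta-learning algorithms find shared representations in dense linear networks. Karpel et al. (2026) study continual classification in diagonal networks with one teacher, explicit regularization, and task sizes proportional to the dimension. To leading order, our update is an exponentiated-gradient step (Kivinen & Warmuth, 1997) on a feature-learning objective of the type in Argyriou et al. (2008). To our knowledge, the learning curve and its transition at balanced initialization are new.

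**Joint Support Recovery.** Baron et al. (2009) showed that one measurement per signal suffices as the number of signals grows. Ramesh et al. (2019) proved that exact recovery takes $\Theta(s^2n^{-2}\log(s(D-s)))$ tasks for $(\log s)^2\le n<s/2$, and their lower bound also covers smaller $n$. Their correlation statistic appears in our dynamics, coupled to a feedback term. Theorem 4.3 refines their one-coordinate argument to give the sharp constant for partial recovery at fixed $n$.

**Proof Techniques.** Averaging logarithmic growth rates is classical in population dynamics (Hofbauer & Sigmund, 1998). Our count of lucky irrelevant features follows the reasoning of the random energy model (Derrida, 1981).

## 3 Theoretical Setup

### 3.1 Network Architecture

The network computes $x\mapsto\beta^\top x$, where
$$\beta=v^+\circ w^+-v^-\circ w^-\in\mathbb R^D.$$
The hidden weights are $w^\pm$ and the readout weights are $v^\pm$.

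### 3.2 Network Training

**Initialization.** Fix an absolute scale $c>0$ and a relative scale $\lambda\in(-1,1)$, and let $\omega=(1+\lambda)/2$. Stage $t=0,1,\dots$ starts from
$$w_d^\pm=\sqrt{\omega cD\,p_{t,d}},\qquad v_d^\pm=\sqrt{(1-\omega)c}.$$
Here $p_t$ is a probability vector and $p_0$ is uniform. Thus $c$ and $\lambda$ are the parameters $c_{PT}$ and $\lambda_{PT}$ of Anguita et al., with squared weights averaged over each layer.

**Pretraining.** In each stage, both layers follow gradient flow on the squared loss of a fresh task until convergence. We then replace both hidden pathways by $w^++w^-$, restore the hidden layer's initial norm, and reset the readout. This defines $p_{t+1}$. No data are kept.

**Fine-tuning.** We fine-tune a checkpoint $p_t$ on $N$ examples $(X,y)$, with readout scale $\gamma_{FT}\ge0$. We use the lazy limit, in which both layers are first multiplied by a large common factor. The estimator is then
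$$\hat\beta=\arg\min_{X\beta=y}\sum_d\frac{\beta_d^2}{R_d},\qquad R_d=p_{t,d}+\frac\varrho D,\qquad\varrho=\frac{\gamma_{FT}^2}{\omega c}.\tag{1}$$
The case $\varrho=0$ is linear probing.

### 3.3 Data Generative Model

All tasks share a uniformly random support $S\subset\{1,\dots,D\}$ of size $s$. Given $S$, the tasks are independent. Each has a teacher $\beta^*$ with independent $\mathcal N(0,1/s)$ entries on $S$ and zeros elsewhere. Its input matrix $X$ has independent $\mathcal N(0,1)$ entries, and $y=X\beta^*$. Each pretraining task has $n$ examples.

We keep $n$ and $\lambda$ fixed and let $s\to\infty$, with $s^{1+\delta_0}\le D\le s^{1/\delta_0}$ for some constant $\delta_0>0$. We write $L=\log(D/s)$. A single task is almost uninformative: even an oracle that knows $S$ has mean squared error $1-n/s$ on its teacher.

We measure the representation by its **purity**,
$$p_t(S)=\sum_{d\in S}p_{t,d},$$
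the share of hidden-layer variance carried by relevant features. The fine-tuning error is $\mathcal E=\mathbb E_{\beta^*}\|\hat\beta-\beta^*\|^2$, averaged over the target's coefficients only. The zero predictor has $\mathcal E=1$.

## 4 Theoretical Characterization of Sequential Pretraining

Two numbers of tasks govern our results:
$$T_{\rm opt}=\frac{4s^2L}{n(n+1)},\qquad T_{\rm net}=\frac{n+2}{n+1}\,T_{\rm opt}.$$

### 4.1 The Learning Curve

Define
$$m_\lambda(\theta)=\begin{cases}0,&\theta\le1,\\[2pt]\min\Big\{1,\ \dfrac{1-1/(2\sqrt\theta)}{1+\lambda}\Big\},&\theta>1.\end{cases}$$

**Theorem 4.1 (Learning curve).** *Let $c=\bar c\sqrt s/D$ for a constant $0<\bar c\le1/\sqrt2$. For every fixed $\theta>0$,*
$$\frac1{T_{\rm net}}\sum_{t<\theta T_{\rm net}}p_t(S)\ \longrightarrow\ \int_0^\theta m_\lambda(\theta')\,d\theta'\quad\text{in probability.}$$
*For any larger constant $\bar c$, the left side is at most the right side plus $o_P(1)$.*

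*Proof.* Each $\log p_{t,d}$ is a random walk with a positive drift on $S$ and a restoring drift proportional to $(1+\lambda)p_{t,d}$. Relevant features compete with the luckiest $s$ irrelevant ones, whose advantage grows like $\sqrt\theta$. Appendices A and B give the full argument. ∎

The next result has no restriction on the horizon.

**Theorem 4.2 (Ceiling).** *Let $c\ge\bar c\sqrt s/D$ for any constant $\bar c>0$. Uniformly over $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\,p_t(S)\le\frac1{1+\lambda}+O\Big(\frac sD+\frac1{\sqrt s}+\frac s{\sqrt T}\Big).$$

*Proof.* We compare each relevant feature with each irrelevant one; see Appendix C. ∎

For $\lambda>0$ the constant is sharp, since $m_\lambda(\theta)\to1/(1+\lambda)$ as $\theta\to\infty$.

### 4.2 A Lower Bound for All Learners

A *list of size $N$* is a vector $\pi\in[0,1]^D$ with $\sum_d\pi_d\le N$. Its *recall* is $s^{-1}\sum_{d\in S}\pi_d$.

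**Theorem 4.3 (Optimal threshold).** *Fix $\epsilon\in(0,1)$.*

*(a) Any list of size at most $s(D/s)^{\epsilon/4}$ computed from at most $(1-\epsilon)T_{\rm opt}$ tasks, possibly with randomization, has expected recall $o(1)$.*

*(b) From $\lceil(1+\epsilon)T_{\rm opt}\rceil$ tasks, one can compute a list of size $s$ with recall $1-o_P(1)$.*

*Proof.* See Appendix D. ∎

The network supplies the list $\pi_d=\min(1,sp_{t,d})$. By Cauchy–Schwarz, its expected recall is at least $(\mathbb Ep_t(S))^2/(1+s\mathbb E\|p_t\|^2)$. Theorem 4.1 and inequality (3) below bound this away from zero for a random checkpoint in any fixed window beyond $\theta=1$. The network's threshold therefore exceeds the optimum by exactly $(n+2)/(n+1)$. The excess is 50% at $n=1$ and about 9% at $n=10$.

## 5 Understanding Learning Regimes in Sequential PT+FT

### 5.1 Full Phase Portrait

The onset of learning, $T_{\rm net}$, does not depend on $\lambda$. The subsequent behavior falls into three regimes.

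- **(I) Immediate selection** ($\lambda\le-1/2$). Purity jumps from zero to one.
- **(II) Delayed selection** ($-1/2<\lambda<0$). Purity jumps to $1/(2+2\lambda)$ and reaches one after $T_{\rm net}/(4\lambda^2)$ tasks.
- **(III) Incomplete selection** ($\lambda\ge0$). Purity is below one for every finite $\theta$ and approaches $1/(1+\lambda)$.

Full purity is therefore reached at
$$\theta^*(\lambda)=\max\{1,\,1/(4\lambda^2)\}\ \text{ for }\lambda<0,\qquad\theta^*(\lambda)=\infty\ \text{ for }\lambda\ge0.$$

Lemma A.2 explains why balance is critical. A relevant feature loses its growth advantage once it holds a share $1/(2s)$ of the squared weight of both layers together. The relevant features therefore claim half of the total. The hidden layer holds a share $\omega=(1+\lambda)/2$, and any excess over one half goes to irrelevant features.

### 5.2 The Learning Regime Determines the Fine-Tuning Error

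**Theorem 5.1 (Fine-tuning).** *Consider the estimator (1) with $N=\lfloor\alpha s\rfloor$ for fixed $\alpha>0$.*

*(a) If the weights $R_d>0$ are computed by any procedure from at most $(1-\epsilon)T_{\rm opt}$ tasks, for fixed $\epsilon>0$, then $\mathcal E\ge1-o_P(1)$.*

*For (b) and (c), let $c=\bar c\sqrt s/D$ with constant $\bar c\le1/\sqrt2$. Draw the checkpoint $t$ uniformly from $[\theta_-T_{\rm net},\theta_+T_{\rm net}]$, where $0\le\theta_-<\theta_+$ are fixed.*

*(b) If $\theta_->\theta^*(\lambda)$ and $\varrho=e^{-L^{3/4}}$, then $\mathcal E\to0$ in probability for every $\alpha>1$.*

*(c) If $\theta_-<\theta^*(\lambda)$, there are constants $\alpha_0>1$ and $\delta>0$ such that $\mathbb P(\mathcal E\ge\delta)\ge\delta$ for every $\alpha\le\alpha_0$, every $\varrho\ge0$ and all large $s$.*

*(d) If $\lambda>0$, the conclusion of (c) also holds at the scales of Theorem 4.2, for $t$ uniform on $\{0,\dots,T-1\}$ and any $T$ with $T/s^2\to\infty$.*

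*Proof.* See Appendix E. ∎

**Can One Example per Task Be Reused?** Yes. For every $\lambda<0$, part (b) reaches the oracle threshold of $s$ fine-tuning examples, even with $n=1$. Without pretraining, $\ell_1$ minimization needs about $2s\log(D/s)$ examples (Donoho & Tanner, 2009).

**Can More Tasks Compensate for a Positive Relative Scale?** Not at these absolute scales. Irrelevant features keep a constant share of the hidden layer, and lazy fine-tuning misses the oracle threshold.

## 6 Conclusion

With renormalization, the pretraining step of Anguita et al. extracts shared features from few-shot tasks at nearly the information-theoretic threshold. The sign of the relative scale decides whether selection is ever completed.

Our results concern time averages, Gaussian tasks with a common support, and absolute scales of order at least $\sqrt s/D$. Some error terms decay only as powers of $1/L$. The fine-tuning results concern the lazy limit, and parts (c) and (d) of Theorem 5.1 exclude only sample sizes up to $\alpha_0s$. Rich fine-tuning and smaller absolute scales remain open.

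## Appendix A: Analysis of One Pretraining Stage

Fix $S$, and let $q$ be the uniform probability vector on $S$. For a stage starting at $p$, set
$$\eta=(2cD)^{-2},\quad\kappa=n(n+1),\quad h=\eta\kappa/s,\quad r=\omega p+(1-\omega)p_0,\quad\zeta=\|p\|^2+1/s.$$
Our assumptions on $c$ give $\eta=O(1/s)$. Vector norms are Euclidean.

Let $x_d\in\mathbb R^n$ be column $d$ of $X$, and let $\Delta_d=x_dx_d^\top-I$. For a probability vector $\pi$, write $\Delta_\pi=\sum_d\pi_d\Delta_d$ and $M_\pi=I+\Delta_\pi$. The $\Delta_d$ are independent and centered, with $\mathbb E\|\Delta_d\|_F^2=\kappa$. Given $X$, we have $y\sim\mathcal N(0,M_q)$.

**Lemma A.1.** *The next profile is $p'_d\propto p_de^{\xi_d}$, where $\xi_d=2\log\cosh u_d$, $u_d=\sqrt\eta\,x_d^\top z$, and $z$ solves*
$$\widetilde Mz=y,\qquad\widetilde M=\sum_dr_d\frac{\sinh2u_d}{2u_d}\,x_dx_d^\top.$$

*Proof.* Let $w$ and $\gamma$ be the initial hidden and readout weights. Let $\nu$ be the time integral of the residual $y-X\beta$, and put $u=X^\top\nu$. The flow $\dot w^\pm=\pm v^\pm\circ\dot u$, $\dot v^\pm=\pm w^\pm\circ\dot u$ has solution
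$$w_d^\pm=w_d\cosh u_d\pm\gamma\sinh u_d,\qquad v_d^\pm=\gamma\cosh u_d\pm w_d\sinh u_d.$$
Hence $\beta_d=cDr_d\sinh2u_d$ and $w_d^++w_d^-=2w_d\cosh u_d$.

It follows that $\nu$ performs gradient flow on $\frac{cD}2\sum_dr_d\cosh(2x_d^\top\nu)-y^\top\nu$. This function is almost surely strongly convex, so $\nu$ converges and $X\beta=y$ in the limit. Set $z=\nu/\sqrt\eta$. ∎

We write $Z=O_*(a)$ if $(\mathbb E\|Z\|^k)^{1/k}\le C_ka$ for each fixed $k$ and all large $s$, uniformly in $p$ and $d$. By the Hölder and Minkowski inequalities, these bounds multiply and are preserved under convex combinations.

**Lemma A.2.** *Uniformly over probability vectors $p$:*

*(a) $\xi_d=\eta(x_d^\top y)^2+O_*(\eta\sqrt\zeta)=O_*(\eta)$.*

*(b) There are a scalar $\mu$ and a vector $\chi$, depending on $p$, with $\|\chi\|=O(\zeta)$ and*
$$\mathbb E\xi_d=\mu+h\big[\mathbf 1_{d\in S}-(1+\lambda)sp_d\big]+\eta\chi_d+O(\eta^2\sqrt\zeta).$$

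*(c) For a constant $C$,*
$$\mathbb E\Big[\log\sum_dp_de^{\xi_d}-\frac1D\sum_d\xi_d\Big]\le\eta\Big(\frac Cs-\frac{\|p\|^2}C\Big).$$

*Proof.* **Basic estimates.** The Marcinkiewicz–Zygmund inequality gives $\Delta_\pi=O_*(\|\pi\|)$. Each diagonal entry of $M_{p_0}^{-1}$ is distributed as $D$ divided by a chi-square variable with $D-n+1$ degrees of freedom, so $M_{p_0}^{-1}=O_*(1)$. Since
$$\widetilde M\succeq M_r\succeq(1-\omega)M_{p_0},$$
the quantities $\widetilde M^{-1}$, $M_r^{-1}$ and $z$ are $O_*(1)$, and $u_d=O_*(\sqrt\eta)$.

Let $\mathcal G$ be the event $\max_d|u_d|\le1$. Because $D$ is at most polynomial in $1/\eta$, a union bound gives $\mathbb P(\mathcal G^c)=O(\eta^k)$ for every $k$. On $\mathcal G$,
$$\|\widetilde M-M_r\|\le\sum_dr_du_d^2\|x_d\|^2=O_*(\eta).$$
Using $\omega\|p\|\le\|r\|\le\|p\|$, we obtain
$$z=M_r^{-1}y+O_*(\eta)=y+O_*(\sqrt\zeta),\qquad H:=\mathbb E[zz^\top\mid X]=M_r^{-1}M_qM_r^{-1}+O_*(\eta).\tag{2}$$
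Part (a) follows because $u^2-u^4/6\le2\log\cosh u\le u^2$.

**Drift.** The identity $M_r^{-1}=I-\Delta_r+M_r^{-1}\Delta_r^2$ gives $H=I+\Delta_q-2\Delta_r+\Gamma$ with $\Gamma=O_*(\zeta)$. Therefore
$$\mathbb E(x_d^\top z)^2=\mathbb E\operatorname{tr}H+\kappa(q_d-2r_d)+\chi_d,\qquad\chi_d=\mathbb E\langle\Delta_d,\Gamma\rangle.$$
The $\Delta_d$ are orthogonal in $L^2$, so Bessel's inequality gives $\|\chi\|^2\le\kappa\,\mathbb E\|\Gamma\|_F^2=O(\zeta^2)$. Also, $2r_d=(1+\lambda)p_d+(1-\lambda)/D$.

Write $y=M_q^{1/2}g$, with $g$ standard Gaussian and independent of $X$. Then $z=g+O_*(\sqrt\zeta)$, so $\mathbb E(x_d^\top z)^4=3n(n+2)+O(\sqrt\zeta)$. Substituting both moments into $\xi_d=u_d^2-u_d^4/6+O(u_d^6)$ proves (b).

**Spreading.** On $\mathcal G$, we have $\log\sum_dp_de^{\xi_d}\le\sum_dp_d\sinh^2u_d\le\sum_dp_d(u_d^2+u_d^4)$. Off $\mathcal G$, the bound $\sum_du_d^2$ contributes $O(\eta^2)$ in expectation. The left side of (c) is thus at most
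$$\eta\,\mathbb E\langle\Delta_p-\Delta_{p_0},H-I\rangle+O(\eta^2).$$
Now $\omega(\Delta_p-\Delta_{p_0})=\Delta_r-\Delta_{p_0}$. Also $H=M_r^{-2}+O_*(s^{-1/2})$ by (2), and $M_r^{-2}-I=O_*(\|p\|)$. Hence
$$\omega\,\mathbb E\langle\Delta_p-\Delta_{p_0},H-I\rangle=\mathbb E\langle\Delta_r,M_r^{-2}-I\rangle+O(\|p\|/\sqrt s).$$
Every eigenvalue $m$ of $M_r$ satisfies $(m-1)(m^{-2}-1)\le-(m-1)^2/m$. By Cauchy–Schwarz,
$$\mathbb E\langle\Delta_r,M_r^{-2}-I\rangle\le-\mathbb E\frac{\|\Delta_r\|_F^2}{\|M_r\|}\le-\frac{(\mathbb E\|\Delta_r\|_F^2)^2}{\mathbb E[\|\Delta_r\|_F^2\|M_r\|]}\le-\frac{\|p\|^2}{C'}.$$
Young's inequality absorbs the cross term and gives (c). ∎

The potential $V(p)=-D^{-1}\sum_d\log(Dp_d)$ is nonnegative and vanishes at $p_0$. Its expected increment is the left side of (c). Summing over stages gives, for every $T$,
$$\frac1T\sum_{t<T}\mathbb E\|p_t\|^2=O(1/s).\tag{3}$$

## Appendix B: Proof of Theorem 4.1

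Fix any constant $\bar c>0$ and a horizon $T=\lceil\Theta T_{\rm net}\rceil$ with constant $\Theta$. Put $\theta_t=t/T_{\rm net}$ and
$$A=hT_{\rm net}=\frac{(n+2)L}{(n+1)\bar c^2},\qquad\text{so that}\qquad\eta^2n(n+2)T_{\rm net}=\frac{A^2}{4L}.$$
If $\bar c\le1/\sqrt2$, then $A\ge2L$. We write "whp" for probability tending to one. All $o(L)$ terms below are uniform in time and coordinate.

Define the noise and the accumulated feedback of coordinate $d$ by
$$B_{t,d}=\eta\sum_{i<t}\big[(x_{i,d}^\top y_i)^2-\|y_i\|^2-\kappa q_d\big],\qquad\ell_{t,d}=(1+\lambda)hs\sum_{i<t}p_{i,d}.$$
The increments of $B_{t,d}$ are independent and centered, and do not involve the network's weights.

### B.1 A Pathwise Description

**Lemma B.1.** *There is a process $G_t$, common to all coordinates, such that*
$$\log p_{t,d}=G_t+A\theta_t\mathbf 1_{d\in S}+B_{t,d}-\ell_{t,d}+\varepsilon_{t,d},\tag{4}$$
*where whp $\max_{t\le T}|\varepsilon_{t,d}|\le3$ for all $d$ outside a set $\mathcal B$ of size at most $L^3$.*

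*Proof.* Sum the updates of Lemma A.1 and use Lemma A.2(b). Let $G_t$ collect $-\log D$, the normalizations, and the terms $\mu_i$ and $\eta(\|y_i\|^2-n)$. Three errors remain.

The first is bounded coordinatewise by $\eta\sum_{i<T}|\chi_{i,d}|$. By (3), this vector has expected norm $O(\eta T/s)=O(L)$. So whp at most $L^3$ of its entries exceed one.

The second is $O(\eta^2\sum_{i<T}\sqrt{\zeta_i})$, uniformly in $d$. Its expectation is $O(L/\sqrt s)$.

The third is the martingale obtained by centering $\xi_{i,d}-\eta(x_{i,d}^\top y_i)^2$. By Lemma A.2(a), its increments have conditional $k$th moments $O((\eta^2\zeta_i)^{k/2})$. Stop it before the predictable sum $\eta^2\sum_i\zeta_i$ exceeds $s^{-1/2}$. This sum has mean $O(L/s)$, so whp no stopping occurs. The Burkholder–Rosenthal inequality bounds the $k$th moment of the stopped martingale's maximum by $C_ks^{-k/4}$. For large $k$, a union bound shows that whp all $D$ maxima are at most one. ∎

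### B.2 The Luckiest Irrelevant Features

**Lemma B.2.** *Each of the following holds whp, where $\delta\in(0,1)$ depends on the fixed parameters.*

*(a) All but $o(s)$ indices $d\in S$ satisfy $\max_{t\le T}|B_{t,d}|\le L^{2/3}$.*

*(b) For fixed $\theta\le\Theta$ and $0<b<\sqrt\theta$, at least $s^{1+\delta}$ indices $j\notin S$ satisfy $B_{t,j}\ge Ab\theta_t/\theta-o(L)$ for all $t\le\theta T_{\rm net}$.*

*(c) If $A\ge2L$ and $\epsilon>0$ is fixed, then $T^{-1}\sum_{T_{\rm net}\le t<T}W_t\le s^{1-\delta}$, where*
$$W_t=\sum_{j\notin S}\min\big\{1,\ e^{B_{t,j}-A(\sqrt{\theta_t}+\epsilon)}\big\}.$$

*Proof.* We have $\operatorname{Var}B_{T,d}=O(L)$. By Kolmogorov's maximal inequality, an index fails the condition in (a) with probability $O(L^{-1/3})$. Markov's inequality gives (a).

For the other parts, condition on all labels. The walks with $j\notin S$ are then independent, with increments $\eta\|y_i\|^2(g_{ij}^2-1)$ for independent standard Gaussians $g_{ij}$. The labels have bounded moments of every order, and $\mathbb E\|y_i\|^4\to n(n+2)$. So whp
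$$\max_i\eta\|y_i\|^2=o(1),\qquad\eta^2\sum_{i<t}\|y_i\|^4=\frac{A^2\theta_t}{4L}+o(L).$$
On this event, the chi-square moment generating function gives, uniformly for bounded $a\ge0$,
$$\log\mathbb Ee^{aB_{t,j}}=\frac{a^2A^2\theta_t}{4L}+o(L).\tag{5}$$

For (b), exponentially tilt the walk up to time $\lfloor\theta T_{\rm net}\rfloor$ with parameter $a=2Lb/(A\theta)$. The tilted walk has independent increments, mean $Ab\theta_t/\theta+o(L)$ and variance $O(L)$. With tilted probability at least $1/2$, it stays within $L^{2/3}$ of its mean. By (5), the original probability of this event is at least $e^{-Lb^2/\theta-o(L)}$. The number of such walks is binomial, with mean at least $s\,e^{(1-b^2/\theta-o(1))L}$. Since $L\ge\delta_0\log s$, this proves (b).

For (c), take $a=2L/(A\sqrt{\theta_t})\le1$ and use $\min(1,e^x)\le e^{ax}$. Equation (5) gives
$$\mathbb EW_t\le s\,e^{-2\epsilon L/\sqrt{\theta_t}+o(L)}.$$
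Average over $t$ and apply Markov's inequality. ∎

### B.3 Solving the Competition

Define
$$U_t=\frac1{T_{\rm net}}\sum_{i<t}p_i(S),\qquad f(\theta)=\frac{(\theta-\sqrt\theta)_+}{1+\lambda},\qquad F(\theta)=\min_{0\le\theta'\le\theta}\big[f(\theta')+\theta-\theta'\big].$$
Since $f$ is convex and $f(0)=0$, we have $F(\theta)=\int_0^\theta\min(1,f')=\int_0^\theta m_\lambda$. We compare $U_t$ with $F(\theta_t)$, working on the events of Lemmas B.1 and B.2.

**Step 1: Comparing two coordinates.** Let $Z_{t,d}=A\theta_t\mathbf 1_{d\in S}+B_{t,d}$. The increments of $\ell_{t,d}$ are at most $2\eta\kappa\le1$, and $x\le e^x-1\le2x$ on $[0,1]$. By (4), the difference $e^{\ell_{t+1,d}}-e^{\ell_{t,d}}$ therefore lies between one and two times
$$(1+\lambda)hs\,e^{G_t+Z_{t,d}+\varepsilon_{t,d}}.$$
Take $d,j\notin\mathcal B$ and put $K=\max_{i\le t}(Z_{i,d}-Z_{i,j})\ge0$. Summing over time gives $e^{\ell_{t,d}}-1\le2e^{K+6}(e^{\ell_{t,j}}-1)$. Hence
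$$\ell_{t,d}\le\ell_{t,j}+\max_{i\le t}(Z_{i,d}-Z_{i,j})+7.\tag{6}$$

Let $S'$ consist of the indices of $S\setminus\mathcal B$ that satisfy Lemma B.2(a). For $d,d'\in S'$, equations (6) and (4) give
$$|\ell_{t,d}-\ell_{t,d'}|\le2L^{2/3}+7,\qquad|\log(p_{t,d}/p_{t,d'})|\le5L^{2/3}.\tag{7}$$
By Cauchy–Schwarz and (3),
$$\frac1T\sum_{t<T}p_t(S\setminus S')\le\Big(\frac{|S\setminus S'|}T\sum_{t<T}\|p_t\|^2\Big)^{1/2}=o_P(1).\tag{8}$$
The average of $\ell_{t,d}$ over $S$ equals $(1+\lambda)AU_t$. So (7) and (8) imply that whp
$$\ell_{t,d}=(1+\lambda)AU_t+o(L)\qquad\text{for all }d\in S',\ t\le T.\tag{9}$$

**Step 2: Upper bound.** Fix $0<b<\sqrt\theta$ and let $t=\lfloor\theta T_{\rm net}\rfloor$. We have $\sum_j\ell_{T,j}=(1+\lambda)hsT=O(sL)$. Hence one of the $s^{1+\delta}$ indices from Lemma B.2(b) lies outside $\mathcal B$ and has $\ell_{T,j}\le1$.

Apply (6) to this $j$ and any $d\in S'$. This gives $\ell_{t,d}\le A(\theta-b)_++o(L)$. Using (9) and letting $b\uparrow\sqrt\theta$, we obtain $U_t\le f(\theta)+o_P(1)$ for every fixed $\theta$. Each increment of $U$ is at most $1/T_{\rm net}$, so
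$$U_t\le F(\theta_t)+o_P(1).$$
This holds for every constant $\bar c$.

**Step 3: Lower bound.** Now assume $A\ge2L$ and fix $\epsilon>0$. Call $t$ *lagging* if $U_t\le f(\theta_t)-2\epsilon/(1+\lambda)$. A lagging time has $\theta_t>1$.

At a lagging time, choose $d\in S'$ with $p_{t,d}\le2/s$, which exists because $|S'|\ge s/2$. For $j\notin S\cup\mathcal B$, subtract (4) for $d$ from (4) for $j$ and use (9):
$$\log(sp_{t,j})\le B_{t,j}-A\big[\theta_t-(1+\lambda)U_t\big]+o(L)\le B_{t,j}-A(\sqrt{\theta_t}+\epsilon).$$
The indices for which the last expression is negative carry total mass at most $W_t/s$. At most $W_t+L^3$ other irrelevant indices remain. Therefore
$$1-p_t(S)\le W_t/s+\sqrt{W_t+L^3}\,\|p_t\|.$$
Lemma B.2(c), Cauchy–Schwarz and (3) now give, whp,
$$\frac1T\sum_{t<T,\ t\text{ lagging}}\big(1-p_t(S)\big)\le s^{-\delta/3}.\tag{10}$$

Given $t\le T$, let $t'\le t$ be the last time that is not lagging. It exists because time zero is not lagging. By (10),
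$$U_t\ge U_{t'}+\theta_t-\theta_{t'}-o(1)\ge F(\theta_t)-\frac{2\epsilon}{1+\lambda}-o(1).$$
Since $\epsilon$ is arbitrary, the theorem follows. The convergence is uniform over $t\le T$ because $U$ and $F$ are Lipschitz in $\theta_t$. ∎

## Appendix C: Proof of Theorem 4.2

For $b>0$, let $\phi$ vanish on $(-\infty,-b]$ and have derivative $\phi'(x)=\min\{1,(1+x/b)_+\}$. Then $\phi\ge0$, $\phi(0)=b/2$, and $\phi'$ is $1/b$-Lipschitz.

For $d\in S$ and $j\notin S$, set $Y_t=\log(p_{t,d}/p_{t,j})$. We have
$$\phi'(Y_t)(p_{t,d}-p_{t,j})\ge p_{t,d}-p_{t,j},$$
because $\phi'(Y_t)=1$ when the difference is nonnegative, and $\phi'\le1$ always. The increment of $Y_t$ is $\xi_{t,d}-\xi_{t,j}$. Taylor's theorem and Lemma A.2 give
$$\mathbb E[\phi(Y_{t+1})-\phi(Y_t)\mid p_t]\le h\big[1-(1+\lambda)s(p_{t,d}-p_{t,j})\big]+\eta(|\chi_{t,d}|+|\chi_{t,j}|)+O\big(\eta^2\sqrt{\zeta_t}+\eta^2/b\big).$$

Average over $d\in S$ and $j\notin S$. The average of $sp_{t,d}$ is $p_t(S)$, and that of $sp_{t,j}$ is at most $s/(D-s)$. The average of $|\chi_{t,d}|+|\chi_{t,j}|$ is $O(\zeta_t/\sqrt s)$.

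Now take expectations and sum over $t<T$. The left side is at least $-b/2$. Dividing by $hT$ and using (3), we get
$$\frac{1+\lambda}T\sum_{t<T}\mathbb Ep_t(S)\le1+O\Big(\frac sD+\frac1{\sqrt s}+\frac{\eta s}b+\frac{bs}{\eta T}\Big).$$
Choose $b=\eta\sqrt T$. ∎

## Appendix D: Proof of Theorem 4.3

**Lower bound.** Choose $d$ uniformly from $S$, so that the expected recall is $\mathbb E\pi_d$. Condition on $S^-=S\setminus\{d\}$. Then $d$ is uniform over the remaining $D-s+1$ indices.

For one task, let $W=X_{S^-}X_{S^-}^\top$. The true law $P_d$ has $y\mid X\sim\mathcal N(0,(W+x_dx_d^\top)/s)$. Define a reference law $Q$ with the same inputs and $y\mid X\sim\mathcal N(0,(W+I)/s)$. It does not depend on $d$.

Put $K=(W+I)^{-1/2}\Delta_d(W+I)^{-1/2}$. Under $P_d$, the log-likelihood ratio of one task is
$$\tfrac12g^\top Kg-\tfrac12\log\det(I+K),$$
where $g$ is standard Gaussian and independent of $X$.

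Let $\sigma$ be the smallest eigenvalue of $W$. Then $I+K\succeq\frac\sigma{1+\sigma}I$ and $\|K\|_F\le\|\Delta_d\|_F/(1+\sigma)$. We also have $x-\log(1+x)\le x^2/(2\min\{1,1+x\})$ for $x>-1$. Given $X$, the log-likelihood ratio therefore has mean in $[0,\|\Delta_d\|_F^2/(4\sigma^2)]$ and variance $\|K\|_F^2/2$.

The variable $s/\sigma$ is independent of $x_d$, tends to one in probability, and has bounded moments as in Appendix A. So each task contributes mean at most $(1+o(1))\kappa/(4s^2)$ and variance $O(s^{-2})$. The total log-likelihood ratio $\Lambda$ has mean at most $(1-\epsilon+o(1))L$ and variance $O(L)$.

A change of measure gives
$$\mathbb E_{P_d}\pi_d\le P_d\big(\Lambda>(1-\epsilon/2)L\big)+e^{(1-\epsilon/2)L}\,\mathbb E_Q\pi_d.$$
The first term is $O(1/L)$ by Chebyshev's inequality. The average of the second over $d$ is $O(e^{-\epsilon L/4})$, by the bound on the list size.

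**Upper bound.** Let $T=\lceil(1+\epsilon)T_{\rm opt}\rceil$ and $C_t=y_ty_t^\top-I$. Output the $s$ indices with the largest scores $Y_d=\sum_{t<T}\langle\Delta_{t,d},C_t\rangle$. Choose $\delta>0$ with $(1-2\delta)(1+\epsilon)>1$.

For $d\in S$, the score has mean $T\kappa/s$ and variance $O(T)$. By Chebyshev's inequality, all but $o_P(s)$ relevant scores exceed $(1-\delta)T\kappa/s$.

For $j\notin S$, condition on the labels. Whp $\max_t\|C_t\|=o(s)$ and $\sum_t\|C_t\|_F^2=(1+o(1))T\kappa$. On this event,
$$\log\mathbb Ee^{Y_j/(2s)}=\sum_t\Big[-\tfrac12\log\det(I-C_t/s)-\frac{\operatorname{tr}C_t}{2s}\Big]=(1+\epsilon+o(1))L.$$
By Chernoff's bound, $Y_j$ exceeds the same threshold with probability at most $e^{-(1-2\delta)(1+\epsilon)L+o(L)}=o(s/D)$. So only $o_P(s)$ irrelevant scores do, and the recall is $1-o_P(1)$. ∎

## Appendix E: Proof of Theorem 5.1

Here $X\in\mathbb R^{N\times D}$ is the fine-tuning input matrix. Let $R=\operatorname{diag}(R_d)$ and $W=XRX^\top$. Then $\hat\beta=\Pi\beta^*$ with $\Pi=RX^\top W^{-1}X$. The matrix $\Pi$ has the same diagonal as the orthogonal projection $R^{-1/2}\Pi R^{1/2}$. Its diagonal entries thus lie in $[0,1]$ and sum to $N$. Moreover,
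$$\mathcal E\ge\frac1s\sum_{d\in S}(1-\Pi_{dd})^2\ge\Big(1-\frac1s\sum_{d\in S}\Pi_{dd}\Big)^2.\tag{11}$$

**Part (a).** The vector $(\Pi_{dd})_d$ is a list of size $N$, computed from the pretraining data and the independent matrix $X$. Apply Theorem 4.3(a) and (11).

**Part (b).** We have $f'>1$ beyond $\theta^*(\lambda)$, so $f-F$ is bounded away from zero on $[\theta_-,\theta_+]$. For small $\epsilon$, whp every time in this window is lagging. Equations (10), (8) and (7) show that whp the random checkpoint $p=p_t$ satisfies
$$J:=1-p(S)\le s^{-\delta/4},\qquad p(S')\ge\tfrac12,\qquad\min_{d\in S'}sp_d\ge\tfrac12e^{-5L^{2/3}}.$$
Condition on such a pretraining outcome. Then $J=o(\varrho)$, $\varrho=o(\min_{S'}sp_d)$ and $|S\setminus S'|=o(s)$.

Let $\Phi(\beta)=\sum_d\beta_d^2/R_d$, and let $P$ be the orthogonal projection onto the row space of $X$. The vector $\beta^*_{S'}+P\beta^*_{S\setminus S'}$ interpolates the data, and $\mathbb EP=(N/D)I$. Hence
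$$\mathbb E\,\Phi(\hat\beta)\le\frac2{\min_{S'}p_d}+\frac{2D}\varrho\cdot\frac ND\cdot\frac{|S\setminus S'|}s=o(s/\varrho).\tag{12}$$

Set $\mathcal I=S\cup\{j:p_j>\varrho/s\}$, so that $|\mathcal I|\le s+sJ/\varrho=(1+o(1))s$. Outside $\mathcal I$, each $R_j$ is at most $2\varrho/s$, and their sum is at most $2\varrho$. Chevet's inequality gives
$$\mathbb E\|X_{\mathcal I^c}R_{\mathcal I^c}^{1/2}\|\le\sqrt{N\max_{j\notin\mathcal I}R_j}+\Big(\sum_{j\notin\mathcal I}R_j\Big)^{1/2}=O(\sqrt\varrho).$$
Consequently,
$$\|\hat\beta_{\mathcal I^c}\|^2\le\frac{2\varrho}s\,\Phi(\hat\beta),\qquad\|X_{\mathcal I^c}\hat\beta_{\mathcal I^c}\|^2\le O_P(\varrho)\,\Phi(\hat\beta),$$
where the $O_P$ factor does not depend on $\beta^*$.

The smallest singular value of the Gaussian matrix $X_{\mathcal I}$ is whp at least $\sqrt N-\sqrt{|\mathcal I|}-o(\sqrt s)$. This is of order $\sqrt s$ because $\alpha>1$. Interpolation gives $X_{\mathcal I}(\hat\beta-\beta^*)_{\mathcal I}=-X_{\mathcal I^c}\hat\beta_{\mathcal I^c}$. Thus $\|\hat\beta-\beta^*\|^2\le O_P(\varrho/s)\,\Phi(\hat\beta)$, and (12) gives $\mathcal E=o_P(1)$.

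**Parts (c) and (d).** Let $J=1-p_t(S)$, and include the random checkpoint in all expectations. Theorem 4.1 in case (c), and Theorem 4.2 in case (d), bound $\mathbb EJ$ away from zero. By (3), $\mathbb E\|p_t\|^2=O(1/s)$.

Rescale $R$ to have trace one, which does not change $\Pi$. Its diagonal is then a convex combination of $p_t$ and $p_0$. So $\sum_{j\notin S}R_j\ge J/2$ and $\sum_dR_d^2\le\|p_t\|^2$.

Let $W_0=\sum_{j\notin S}R_jx_jx_j^\top$. Cauchy–Schwarz and $W_0\preceq W$ give
$$(\operatorname{tr}W_0)^2\le\operatorname{tr}(W_0W^{-1})\operatorname{tr}(W_0W)\le\operatorname{tr}(W_0W^{-1})\operatorname{tr}W^2.$$
Since $\operatorname{tr}(W_0W^{-1})=\sum_{j\notin S}\Pi_{jj}$, a second application yields
$$\mathbb E\sum_{j\notin S}\Pi_{jj}\ge\frac{(\mathbb E\operatorname{tr}W_0)^2}{\mathbb E\operatorname{tr}W^2}\ge\frac{N(\mathbb EJ/2)^2}{1+(N+1)\mathbb E\|p_t\|^2}\ge\delta'N$$
for all $\alpha\le2$ and some constant $\delta'\in(0,1)$.

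Take $\alpha_0=1+\delta'$. For $\alpha\le\alpha_0$, the variable $1-s^{-1}\sum_{d\in S}\Pi_{dd}$ lies in $[0,1]$ and has mean at least $\delta'^2$. It is therefore at least $\delta'^2/2$ with probability at least $\delta'^2/2$. Equation (11) completes the proof. ∎
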